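\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\cset}{\widehat{C}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Minimax Volume of Honest Confidence Sets in Sparse Regression, With and Without Separated Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
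\maketitle

\begin{abstract}
The projection and shrinkage confidence sets of Zhou, Li and Zhou are analyzed by diameter, but they are tuned and compared by volume. We study the smallest volume that a confidence set for the regression mean can have at sparse parameters if it is honest over all parameters. The noise is Gaussian with known variance, the fixed design is orthogonal or as well conditioned as a Gaussian matrix, $p$ is polynomial in $n$, and the sparsity is $s\le n^{1-\delta}$. With no assumption on signal strength, the minimax squared volume radius is of exact order $n^{-1/2}+(s/n)\log(e\sqrt p/s)$ for $s\le\sqrt p$, and $n^{-1/2}+s/\{n\log(es/\sqrt p)\}$ for $s\ge\sqrt p$. When the nonzero coefficients are at least $a$ standard errors, the rate is given up to logarithmic factors by an obstacle problem for subharmonic functions, provided $s\le n^{2/3}$ or the design is orthogonal. In these cases, if $p\asymp n$ and $s=n^{1/2+\varsigma}$, the radius $n^{-1/4}$ is reached up to logarithms once $a^2/\log(s/\sqrt n)$ passes a threshold. The threshold lies in $[2/\pi,1]$ and tends to $2/\pi$ as $\varsigma\downarrow0$. Under an orthogonal design, ellipsoids need a ratio of at least $2$. One confidence set attains the upper bounds without knowing $s$ or $a$.

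{\em Keywords}: adaptive confidence set, beta-min condition, minimax lower bound, sparse linear regression, volume.
\end{abstract}

\section{Introduction}

We observe the linear model
\begin{equation}\label{eq:model}
y=X\beta+\varepsilon,\qquad \varepsilon\sim\N_n(0,\mathbf I_n),
\end{equation}
with a fixed design $X=[X_1|\cdots|X_p]\in\R^{n\times p}$ and $p\ge n$. The known noise level is scaled to one and the columns have unit length, so each coefficient is measured in standard errors. A possibly randomized confidence set $\cset$ for $\mu=X\beta$ is honest if
\begin{equation}\label{eq:honest}
\inf_{\beta\in\R^p}\Prob_\beta\{X\beta\in\cset\}\ge1-\alpha .
\end{equation}
We want it to be small when $\beta$ belongs to
\[
\B(s,a)=\{\beta:\ \|\beta\|_0\le s,\ \ |\beta_j|\ge a\text{ whenever }\beta_j\ne0\}.
\]

Much is known about the diameter of honest sets, normalized by $\sqrt n$. It cannot be $o(n^{-1/4})$ \citep{Li89}, and above this floor it can follow the estimation error \citep{Baraud04,Robins06,Nickl13}. \citet{ZLZ} construct an asymptotically honest ellipsoid with one radius for the span of selected columns and another for its complement. Under a sparse Riesz condition its diameter is $O_p(n^{-1/4}+\sqrt{s\log p/n})$. The factor $\log p$ disappears when the signals are separated, for instance when $a\gg\sqrt{\log p}$. Their numerical comparisons, however, use the geometric average radius, which for a general set is
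\[
\bar r(\cset)=n^{-1/2}\bigl\{\Vol(\cset)/\Vol(\text{unit ball of }\R^n)\bigr\}^{1/n}.
\]
Lower bounds for the diameter say nothing about $\bar r$. This leaves two questions. Is separation needed to remove the logarithm from the volume? And how much can a given degree of separation achieve?

We address both for well-conditioned designs, which include orthogonal and typical Gaussian ones, with $p$ polynomial in $n$ and $s\le n^{1-\delta}$. Let $R^*(s,a)$ be the minimax value of $\bar r^2$ over $\B(s,a)$ among honest sets of any shape. Our first result is
\begin{equation}\label{eq:rate}
R^*(s,0)\asymp\frac1{\sqrt n}+\frac sn\,\psi(p,s),\qquad
\psi(p,s)=\begin{cases}\log(e\sqrt p/s),&s\le\sqrt p,\\ 1/\log(es/\sqrt p),&s\ge\sqrt p.\end{cases}
\end{equation}
Thus no choice of shape removes $\log p$ when $s$ is polynomially smaller than $\sqrt p$. When $s$ is polynomially larger, the logarithm moves to the denominator, with no separation at all.

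Second, if $s\le n^{2/3}$ or the design is orthogonal, we determine $R^*(s,a)$ for every $a$ up to logarithmic factors, in terms of an obstacle problem in the complex plane. For $p\asymp n$ and $s$ polynomially larger than $\sqrt n$, it follows that $\bar r$ reaches $n^{-1/4}$ up to logarithms when $a^2\ge\log(s/\sqrt n)$. It fails to do so when $a^2/\log(s/\sqrt n)$ is a constant below $2/\pi$, and the constant $2/\pi$ cannot be increased. Third, under an orthogonal design no ellipsoid reaches $n^{-1/4}$ when this ratio is a constant below $2$. The ellipsoidal shape can therefore cost a power of $n$.

Optimal volume is a classical topic for an unrestricted normal mean \citep{Brown95,Efron06}, but the work closest to \eqref{eq:rate} concerns testing and functional estimation. The function $\psi$ appears in sequence models, in the estimation of the noise level and the norm \citep{Comminges21,Kotekal24} and in sparsity testing \citep{CV19}. For sparsity testing under a random Gaussian design, \citet{CV21} obtain the rates in \eqref{eq:rate} when $s$ is polynomially far from $\sqrt p$. Their error probabilities average over the design with $\beta$ fixed, whereas \eqref{eq:honest} must hold for means that depend on $X$. Our result also covers the window around $\sqrt p$. From these papers and \citet{Cai10} we borrow Fourier statistics and the idea of confusing a sparse signal with extra noise. Moment matching goes back to \citet{Lepski99}, and the pairing of convex duality with complex analysis follows \citet{PW19}. We know of no earlier determination of $R^*(s,a)$.

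Section~\ref{sec:main} presents the construction and the minimax results, and Section~\ref{sec:ell} treats ellipsoids. Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

Throughout, $\ell=\log n$, $Z\sim\N(0,1)$ has density $\phi$, and $\delta_0$ is the point mass at zero. We fix $\kappa\ge1$, $\delta\in(0,1/2)$ and $\alpha,\gamma>0$ with $\alpha+\gamma<1$. Positive constants $c,C$ depend only on these, and $n$ is assumed large in terms of them. The symbol $\asymp$ hides constants only, while $U\preceq V$ means $U\le\ell^CV$. We set $M=\lceil3(\kappa+1)/\delta\rceil$, $K=K_a=\{x\in\R:|x|\ge a\}$, and $d(z)=\operatorname{dist}(z,K)$ for $z\in\CC$.

\section{Honest sets of minimax volume}\label{sec:main}

\subsection{Preliminaries}

We use the following condition on the design.

\medskip\noindent
{\bf Condition D.} The columns have unit length, $n\le p\le n^\kappa$, and the eigenvalues of $XX^\tp$ lie in $[p/(\kappa n),\kappa p/n]$. For some $0\le\omega\le\kappa\sqrt{\ell/n}$,
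\[
\|X_S^\tp X_S-\mathbf I\|\le\omega\sqrt{|S|}\qquad\text{whenever }|S|\le n/\ell .
\]

An orthogonal design with $p=n$ satisfies it with $\omega=0$. If $2n\le p\le n^{\kappa_0}$, a standard Gaussian matrix with normalized columns satisfies it, for a suitable $\kappa$, with probability tending to one. This follows from the singular value bounds of \citet[Theorem II.13]{DS01} and a union bound over $S$.

We define $R^*(s,a)$ as the infimum of all $R$ for which some honest $\cset$ satisfies
\begin{equation}\label{eq:size}
\inf_{\beta\in\B(s,a)}\Prob_\beta\{\bar r(\cset)^2\le R\}\ge1-\gamma .
\end{equation}

\subsection{Method of construction}

A union of $e^{Cn}$ equal balls has volume radius within a constant factor of that of one ball. It is therefore enough to certify that $\mu$ lies near the span of {\em some} $n/\ell$ columns, without finding out which. We do this in three steps.

{\em Step 1: Pilot fit.} Draw $\zeta\sim\N_n(0,\mathbf I_n)$ and form the independent vectors $y'=y+\sqrt\ell\,\zeta$ and $y''=y-\zeta/\sqrt\ell$, an unequal version of the randomization in \citet{Robins06}. Let $\tilde\beta$ minimize $\frac12\|y'-X\beta\|^2+3\sqrt{(1+\ell)\log p}\,\|\beta\|_1$. Put $A=\{j:|\tilde\beta_j|>1\}$ and $\hat\beta_j=\tilde\beta_j1\{j\in A\}$. With $\lambda^2=1+1/\ell$, conditionally on $y'$,
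\[
\tilde y=(y''-X\hat\beta)/\lambda\sim\N_n(\nu,\mathbf I_n),\qquad \nu=(\mu-X\hat\beta)/\lambda .
\]
We write $\E_\nu$, $\Var_\nu$ and $\sd_\nu$ for moments under this conditional law.

{\em Step 2: Filtering.} For an entire function $q$ put $f(z)=z^2q(z)$ and $g(z)=z^2-f(z)$. We call $q$ a {\em filter} if:
\begin{itemize}
\item $q$ is even, $0\le q\le1$ on $\R$, and $q$ vanishes to order at least $2M$ at zero;
\item $|g(z)|\preceq1$ for $|\im z|\le\ell^{-2}$, and $g(z)e^{-k(\im z)^2/2}$ is bounded on $\CC$ for some $k<1$.
\end{itemize}
The function $b(t)=\E f(t+iZ)$ satisfies $\E b(u+Z)=f(u)$ by the mean value property, a device of \citet{Stefanski89}. Let $(f_j,b_j)=(f,b)$ for $j\notin A$, and let $f_j(t)=t^2$, $b_j(t)=t^2-1$ for $j\in A$. With $t_j=X_j^\tp\tilde y$, define
\[
T_0=\|\tilde y\|^2,\qquad T_q=\sum_jb_j(t_j),\qquad W_q=\sum_jb_j'(t_j)^2 .
\]
Then $T_0-T_q-n$ is unbiased for $\|\nu\|^2-\sum_jf_j(X_j^\tp\nu)$, the energy left after the large correlations of the {\em noiseless} vector $\nu$ are removed. The statistic $W_q$ monitors the variance of $T_q$.

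{\em Step 3: Inversion.} Given a finite family $\mathcal T$ of these statistics and levels with $\sum_{T}\alpha_T\le\alpha$, let
\begin{equation}\label{eq:set}
\cset=\Bigl\{X\hat\beta+\lambda\nu:\ |T-\E_\nu T|\le\alpha_T^{-1/2}\sd_\nu T\ \text{ for all }T\in\mathcal T\Bigr\}.
\end{equation}
By Chebyshev's inequality, $\cset$ is honest for every design. Its volume is controlled as follows.

\begin{lemma}\label{lem:upper}
Assume Condition D and $\|\beta\|_0\le s\le2n^{1-\delta}$, and put $\bar s=s\vee\sqrt n$. Suppose $\alpha_{T_0}=\alpha/3$ and $1/\alpha_T\preceq1$ for all $T\in\mathcal T$. Let $\mathcal S$ consist of the true $\nu$ and all $\nu$ accepted in \eqref{eq:set}. With probability at least $1-\gamma$, we have $\sup_{\mathcal S}\|\nu\|^2\preceq\bar s$ and, for every $q$ with $T_q\in\mathcal T$,
\[
n\bar r(\cset)^2\le C\Bigl\{\sqrt n+\sum_jg(\beta_j/\lambda)+\sup_{\nu\in\mathcal S}(\E_\nu W_q/\alpha_{T_q})^{1/2}\Bigr\}+\ell^C\omega\bar s^{3/2}.
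\]
\end{lemma}

We give level $\alpha/3$ to $T_0$ and total level $\alpha/3$ to each of two groups of statistics, specified in Sections~\ref{sec:sparse} and~\ref{sec:strength}. From now on, ``the set \eqref{eq:set}'' refers to this choice, which does not use the true $s$ or $a$.

\subsection{Lower bounds from hidden noise}

If a sparse signal can be mistaken for another signal plus a Gaussian perturbation, an honest set must have room for the perturbation. The next lemma reduces this to a problem on the real line, although the columns of $X$ are correlated.

\begin{lemma}\label{lem:lower}
Assume Condition D and $s\le n^{1-\delta}$. Then $R^*(s,a)\ge cn^{-1/2}$. Moreover, there is a constant $\eta_0>0$ with the following property. Let $s\ge n^{1/3}$ and $0\le v\preceq s/p$. Let $\Pi$ be a probability measure and $D$ a signed measure, both on $K_a$, with $|D|(K_a)\le s/4$ and $\int x^{2M}d(s\Pi+|D|)\preceq s$. Suppose that $\Delta=p\{\N(0,v)-\delta_0\}-D$ annihilates all polynomials of degree at most $M$, and that
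\begin{equation}\label{eq:chi}
\int\frac{(\Delta*\phi)^2}{p\phi+s\Pi*\phi}\le\eta_0 .
\end{equation}
Then $R^*(s,a)\ge c\,pv/n$.
\end{lemma}

\subsection{Adaptation to sparsity}\label{sec:sparse}

For each power of two $s\le2n^{1-\delta}$, put $L=|\log(s/\sqrt p)|$ and
\begin{equation}\label{eq:filters}
q_s(z)=\begin{cases}
\{1-\sinc^2(\tau z)\}^M,\quad \tau^2=1+L/(8M^2),& s\ge\sqrt p,\\[4pt]
\displaystyle\frac1{(k-1)!}\int_0^{z^2/90}x^{k-1}e^{-x}\,dx,\quad k=M+\lceil L\rceil,& s<\sqrt p,
\end{cases}
\end{equation}
where $\sinc z=\sin z/z$. The first group consists of the statistics $T_{q_s}$, with levels proportional to $(1+L)^{-2}$. These weights have a bounded sum, so each level is at least $c(1+L)^{-2}$.

\begin{theorem}\label{thm:sparse}
Under Condition D, for all $1\le s\le n^{1-\delta}$,
\[
c\Bigl\{\frac1{\sqrt n}+\frac sn\psi(p,s)\Bigr\}\le R^*(s,0)\le C\Bigl\{\frac1{\sqrt n}+\frac sn\psi(p,s)\Bigr\}.
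\]
The set \eqref{eq:set} attains the upper bound.
\end{theorem}

\begin{remark}
Consider the squared radius $n^{-1/2}+s/n$, which \citet{ZLZ} obtain for separated signals. Without separation it is attainable in volume exactly when $\sqrt p=O(s)$ or $s\psi=O(\sqrt n)$, these alternatives being read along subsequences. When $s\gg\sqrt p$ it is beaten by a diverging factor. The volume radius is then of smaller order than the error of least squares on the true support.
\end{remark}

\subsection{Adaptation to signal strength}\label{sec:strength}

For real $p\ge s\ge1$ and $a\ge0$, define the obstacle
\[
\Phi(z)=\tfrac12\min\bigl\{|z|^2-\log p,\ d(z)^2-\log s\bigr\},\qquad z\in\CC .
\]
Let $\mathcal V$ be the class of subharmonic functions $V$ on $\CC$ with $V\le\Phi$ everywhere and $V\le-\log s$ on $K_a$. Put
\begin{equation}\label{eq:rho}
\rho=\rho(p,s,a)=\exp\Bigl\{-\sup_{V\in\mathcal V}\ \sup_{x\in\R}V(x)\Bigr\}.
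\end{equation}
Here $V$ plays the role of $\log(|q'|/\rho)$. The two parts of $\Phi$ limit the variance from the $p$ null coordinates and the $s$ signals, and the constraint on $K_a$ limits the bias.

\begin{lemma}\label{lem:filter}
If $n\le p\le n^\kappa$, $1\le s\le p$ and $0<a\le3\sqrt{\log p}$, there is a filter $q_{s,a}$ with $g\preceq\rho/s$ on $K_a$ and
\[
|b'(t)|\preceq\rho\,p^{-1/2}e^{t^2/4},\qquad |b'(t)-2t|\preceq\rho\,s^{-1/2}e^{d(t)^2/4}\qquad(t\in\R).
\]
\end{lemma}

The second group consists of $T_q$ and $W_q$ for $q=q_{s,a}$, with equal levels. Here $s\le2n^{1-\delta}$ runs over powers of two, and $a$ runs over the grid $\{\lambda^k/\ell:k=0,1,\dots\}\cap(0,3\sqrt{\log p}\,]$. The group has at most $\ell^C$ members.

\begin{theorem}\label{thm:strength}
Under Condition D, for all $1\le s\le n^{1-\delta}$ and $a\ge0$,
\[
\sqrt n+\rho(p,s,a)\ \preceq\ nR^*(s,a)\ \preceq\ \sqrt n+\rho(p,s,a)+\omega s^{3/2}.
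\]
The set \eqref{eq:set} attains the upper bound. The two sides agree up to a power of $\log n$ if $s\le n^{2/3}$ or $\omega=0$.
\end{theorem}

Rescaling $z$ gives $\rho(p^k,s^k,a\sqrt k)=\rho(p,s,a)^k$. So when $p$ and $s$ are powers of $n$ and $a^2$ is a multiple of $\log n$, one obstacle problem, free of $n$, gives the exponent of $\rho$. The next result makes this quantity more explicit.

\begin{theorem}\label{thm:rho}
Let $p\ge s\ge1$ and $\Lambda=\log(s/\sqrt p)$.
\begin{enumerate}
\item[(a)] Always $\rho\le s$, with equality if $a^2\le\log(p/s^2)$.
\item[(b)] If $a^2\le\log s$, then $\rho\ge se^{-a\sqrt{\log s}}$. If $a^2\le\Lambda$, then $\rho\le se^{-a\sqrt{2\Lambda-a^2}}$. In particular, $\rho\le\sqrt p$ if $a^2\ge\Lambda$.
\item[(c)] For each $\eta\in(0,2/\pi)$ there is $c_\eta>0$ such that, for $\Lambda>0$,
\begin{align*}
a^2\le(2/\pi-\eta)\Lambda\quad&\Longrightarrow\quad\rho\ge\sqrt p\,e^{c_\eta\Lambda},\\
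a^2\ge(2/\pi+\eta)\Lambda\ \text{ and }\ \Lambda\le c_\eta\log p\quad&\Longrightarrow\quad\rho\le\sqrt p .
\end{align*}
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:strength} and~\ref{thm:rho} immediately give the following.

\begin{corollary}\label{cor:threshold}
Assume Condition D and $p=O(n)$. Let $s=\lfloor n^{1/2+\varsigma}\rfloor$, where $0<\varsigma\le1/6$, or $0<\varsigma<1/2$ if $\omega=0$. Let $a^2=\vartheta\log(s/\sqrt n)$ with $\vartheta$ fixed. If $\vartheta\ge1$, then $R^*(s,a)\preceq n^{-1/2}$. The same holds for each $\vartheta>2/\pi$ when $\varsigma$ is small enough. If $\vartheta<2/\pi$, then $R^*(s,a)$ exceeds $n^{-1/2}$ by a positive power of $n$.
\end{corollary}

\begin{remark}
Separation helps long before variables can be selected. Let $s$ be polynomially larger than $\sqrt p$ and let $a>0$ be fixed. Theorems~\ref{thm:strength} and~\ref{thm:rho}(b) give $R^*(s,a)=(s/n)\exp\{-\Theta(\sqrt{\log n})\}$ throughout $s\le n^{1-\delta}$. This gain exceeds every power of $\log n$.
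\end{remark}

\section{Comparison with ellipsoids}\label{sec:ell}

One might hope to reach these rates by a better choice of the subspace and radii of an ellipsoid. Under an orthogonal design this is impossible, even if the center and all $n$ axes depend arbitrarily on the data.

\begin{theorem}\label{thm:ell}
Let $X$ be orthogonal with $p=n$. Suppose $s\le n^{1-\delta}$, $a\ge1$ and $se^{-a^2/2}\ge\log n$. If an honest set is always an ellipsoid and satisfies \eqref{eq:size}, then $R\ge c\,(s/n)\,a^2e^{-a^2/2}$.
\end{theorem}

Since $\B(s,1)\subset\B(s,0)$, ellipsoids miss the rate of Theorem~\ref{thm:sparse} when $s\gg\sqrt n$. In the setting of Corollary~\ref{cor:threshold}, with $0<\vartheta\le2$, they have $R\ge cn^{-1/2}(s/\sqrt n)^{1-\vartheta/2}$. For example, if $s=n^{0.9}$ and $a^2=0.4\log n$, the minimax volume radius is $n^{-1/4}$ up to logarithms, while that of ellipsoids is at least $cn^{-0.15}$.

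\begin{remark}
\citet{ZLZ} select their subspace from a second sample. In our bounds, all the data are counted in \eqref{eq:model}. An independent replicate with the same design amounts to replacing $a$ by $\sqrt2\,a$ and rescaling.
\end{remark}

\section{Discussion}\label{sec:disc}

A small diameter requires locating the mean. A small volume only requires ruling out a dense perturbation of it. This difference accounts for the transition at $s=\sqrt p$ and for the gain from signals too weak to be selected.

Several questions remain. Theorem~\ref{thm:strength} does not determine logarithmic factors, and we do not know whether the term $\omega s^{3/2}$ can be removed for Gaussian designs with $s>n^{2/3}$. For fixed $\varsigma$ we have no closed form for the threshold in Corollary~\ref{cor:threshold}. Unknown variance, superpolynomial $p$ and nearly linear sparsity are not covered. Finally, the construction is meant to establish rates. Its constants are large and the filters of Lemma~\ref{lem:filter} come from an existence theorem, so we make no claim about moderate sample sizes.

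\appendix
\section{Proofs}

We use three classical results.
\begin{itemize}
\item[(T1)] If $\varphi$ is subharmonic on $\CC$ and $\varphi(x_0)>-\infty$, there is an entire $h_0$ with $h_0(x_0)=1$ and $\int_\CC|h_0|^2e^{-\varphi}(1+|z-x_0|^2)^{-2}\le C_0e^{-\varphi(x_0)}$, where $C_0$ is absolute \citep{OT87}.
\item[(T2)] Let $U$ be subharmonic near the disc $|z-x|\le1$. If $U\le B_0+B_1$ on the disc, with $B_1\ge0$, and $U\le B_0$ on one radius, then $U(z)\le B_0+2B_1|z-x|^{1/2}$ on the disc. This is the Beurling--Nevanlinna estimate \citep[Section 4.5]{Ransford95}.
\item[(T3)] A polynomial $Q$ of degree at most $N$ satisfies $|Q^{(k)}(0)|\le(N/B)^k\sup_{[-B,B]}|Q|$. This follows from V.~Markov's coefficient bounds \citep{Timan63}.
\end{itemize}
Let $G=X^\tp X$, with principal submatrices $G_J$ and entrywise powers $G^{\circ k}$. We have $pn^{-M\delta/3}\le1/n$, and $|G_{ij}|\le\sqrt2\,\omega\le n^{-\delta/3}$ for $i\ne j$. Together with Schur's inequality for entrywise products, this gives
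\begin{equation}\label{eq:schur}
\sum_{j\ne i}|G_{ij}|^k\le1\quad(k\ge M),\qquad\|G_J^{\circ k}\|\le\|G_J\|\quad(k\ge1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Condition D implies the restricted eigenvalue condition RE$(s,s,3)$ of \citet[Lemma 4.1]{Bickel09}. By their Theorem 7.2, $\|\tilde\beta-\beta\|^2\le Cs\ell^2$ with probability at least $1-p^{-1/8}$. Also $|A|\le s+\|\tilde\beta-\beta\|^2$ and $\|\hat\beta-\beta\|\le\|\tilde\beta-\beta\|+\sqrt s$. So the true $\nu$ is $\nu_0=X\theta$, where $\theta=(\beta-\hat\beta)/\lambda$ and
\begin{equation}\label{eq:pilot}
|A|+\|\theta\|_0+\|\theta\|^2\preceq s .
\end{equation}
Apply Chebyshev's inequality at $\nu_0$ with levels $\gamma\alpha_T/2$. With probability at least $1-\gamma$, \eqref{eq:pilot} holds and
\begin{equation}\label{eq:compare}
|\E_\nu T-\E_{\nu_0}T|\le C\alpha_T^{-1/2}(\sd_\nu T+\sd_{\nu_0}T)\qquad(\nu\in\mathcal S,\ T\in\mathcal T).
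\end{equation}
We work on this event. Since $\E_\nu T_0=n+\|\nu\|^2$ and $\Var_\nu T_0=2n+4\|\nu\|^2$, \eqref{eq:compare} gives $\|\nu\|^2\preceq\bar s$ and $\sd_\nu T_0\le C\sqrt n$ on $\mathcal S$.

Fix $\nu\in\mathcal S$ and put $u=X^\tp\nu$. Any $\lfloor n/\ell\rfloor$ coordinates of $u$ have squared norm at most $(1+\kappa)\|\nu\|^2\preceq n^{1-\delta}$. Hence $J=A\cup\{j:|u_j|>n^{-\delta/3}\}$ satisfies
\begin{equation}\label{eq:heavy}
|J|\le n/\ell,\qquad\|u_J\|^2\preceq\bar s .
\end{equation}
By Cauchy's estimate, $|g^{(k)}|\preceq1$ on $\R$ for $k\le2M$. Taylor's formula at zero then gives, for real $x$,
\begin{equation}\label{eq:taylor}
|f^{(k)}(x)|\preceq|x|^M\ \ (0\le k\le M),\qquad|f^{(k)}(x)|\preceq|x|\ \ (1\le k\le M),\qquad|xq(x)|\preceq x^2 .
\end{equation}
Let $F(\nu)=\E_\nu(T_0-T_q)-n=\|\nu\|^2-\sum_jf_j(u_j)$.

{\em Sparse approximation.} Define $h_j=u_j$ on $A$, $h_j=u_jq(u_j)$ on $J\setminus A$, and $h_j=0$ off $J$. On $J$ we have $h_j^2\le u_jh_j=f_j(u_j)$. By \eqref{eq:taylor}, $\sum_{j\notin J}f(u_j)\le1$. Therefore
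\[
\|\nu-Xh\|^2\le F(\nu)+1+h^\tp(G-\mathbf I)h .
\]
By \eqref{eq:pilot}, \eqref{eq:heavy} and \eqref{eq:taylor}, $\|h\|^2+\|h\|_1\preceq\bar s$. Sort the coordinates of $h$ by size and cut them into blocks of length $k=\lceil\bar s\rceil$. The block norms sum to at most $\|h\|+\|h\|_1/\sqrt k\preceq\sqrt{\bar s}$. Condition D, applied to each pair of blocks, gives $|h^\tp(G-\mathbf I)h|\preceq\omega\bar s^{3/2}$.

{\em Value at the truth.} For $\nu=\nu_0$ and $S=\operatorname{supp}\theta$ we have $u_S=G_S\theta_S$. Since $f_j\ge0$,
\[
F(\nu_0)\le\theta_S^\tp G_S(\mathbf I-G_S)\theta_S+\sum_{j\in S\setminus A}g(u_j)\le\sum_jg(\beta_j/\lambda)+\ell^C\omega s^{3/2}.
\]
The last step uses $|g'|\preceq1$, $\|u_S-\theta_S\|_1\le\omega|S|\,\|\theta\|$, and $\theta_j=\beta_j/\lambda$ off $A$.

{\em Variance.} With $c_k=(f_j^{(k)}(u_j))_{j\le p}$, Mehler's formula gives
\[
\Var_\nu T_q=\sum_{k\ge1}c_k^\tp G^{\circ k}c_k/k! .
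\]
By \eqref{eq:schur}, the terms with $k>M$ sum to at most $2\sum_j\Var_\nu b_j(t_j)$. This is at most $2\E_\nu W_q$ by the Gaussian Poincar\'e inequality. For $k\le M$, \eqref{eq:schur}, \eqref{eq:heavy} and \eqref{eq:taylor} give
\[
c_k^\tp G^{\circ k}c_k\le2\|G_J\|\,\|(c_k)_J\|^2+2\|(c_k)_{J^c}\|_1^2\preceq\bar s .
\]
Thus $\Var_\nu T_q\le2\E_\nu W_q+\ell^C\bar s$.

{\em Volume.} Let $B$ be the right side of the claimed bound, with suitable constants. Apply \eqref{eq:compare} to $T_0$ and $T_q$, and note that $\ell^C\sqrt{\bar s}\le\sqrt n$. The three estimates above show that every $\nu\in\mathcal S$ is within $\sqrt B$ of the span of some $k=\lfloor n/\ell\rfloor$ columns. Also $\|\nu\|\le\sqrt n$. Take a $1$-net of the ball of radius $\sqrt n$ in each such span. Then $\mathcal S$ is covered by $p^k(3\sqrt n)^k\le e^{Cn}$ balls of radius $\sqrt B+1$, so $n\bar r(\cset)^2\le CB$.
\end{proof}

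\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Since $\Delta$ annihilates constants, the positive and negative parts $D_\pm$ have equal mass. With a common normalizer $c_*\le1/p$, define probability measures
\[
H_0=c_*\{p\delta_0+s\Pi/4+D_+\},\qquad H_1=c_*\{p\N(0,v)+s\Pi/4+D_-\}.
\]
Put $H_t=(1-t)H_0+tH_1$ and $e_t=c_*(\Delta*\phi)/(H_t*\phi)$. Because $H_t*\phi\ge c_*(p\phi+s\Pi*\phi)/4$, \eqref{eq:chi} gives
\[
\chi_t^2:=\int e_t^2\,(H_t*\phi)\le4\eta_0/p .
\]

{\em The two priors are hard to distinguish.} Let the $\beta_j$ be independent with law $H_t$, and put $\xi_j=X_j^\tp\varepsilon$. Then $y$ is the sum of $(\beta_j+\xi_j)X_j$ and a vector independent of $(\beta_j,\xi_j)$. Differentiating the product prior, we get for every test $0\le\varphi\le1$
\[
\frac d{dt}\E_t\varphi(y)=\E_t\{\varphi(y)S_t\},\qquad S_t=\sum_je_t(\beta_j+\xi_j).
\]
Let $\mathsf h_k$ be the orthonormal Hermite polynomials and $c_k=\E_t\{e_t(\beta_1+\xi_1)\mathsf h_k(\xi_1)\}$. Then $c_0=0$ and $\sum_kc_k^2\le\chi_t^2$. By Mehler's formula,
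\[
\E_tS_t^2=p\chi_t^2+\sum_{k\ge1}c_k^2\sum_{i\ne j}G_{ij}^k .
\]
By \eqref{eq:schur}, the terms with $k>M$ contribute at most $p\chi_t^2$. For $k\le M$, the moment condition gives $\E_t\{e_t(\beta_1+\xi_1)\mathsf h_k(\beta_1+\xi_1)\}=0$. Hence
\[
c_k^2\le\chi_t^2\,\E_t\{\mathsf h_k(\beta_1+\xi_1)-\mathsf h_k(\xi_1)\}^2\le C\chi_t^2\,\E_t(\beta_1^2+\beta_1^{2M})\preceq\chi_t^2s/p .
\]
Also $\sum_{i\ne j}G_{ij}^k\le p\|G\|\le\kappa p^2/n$. As $s\le n^{1-\delta}$, we obtain $\E_tS_t^2\le3p\chi_t^2\le12\eta_0$. So the laws of $y$ at $t=0$ and $t=1$ are within $\sqrt{12\eta_0}$ in total variation.

At $t=1$, replace the mean by $\mu=X\beta+\tau\zeta$, with an independent $\zeta\sim\N_n(0,\mathbf I_n)$ and $\tau^2=\eta_0n^{-1/2}$. By Pinsker's inequality this moves the law of $y$ by at most $\eta_0$. Choose $\eta_0$ so that $\sqrt{12\eta_0}+\eta_0\le(1-\alpha-\gamma)/2$.

{\em Volume.} Let $\cset$ be honest and satisfy \eqref{eq:size}. Under $H_0$, $\beta\in\B(s,a)$ with probability $1-o(1)$. Since $X$ has rank $n$, honesty applies to every $\mu\in\R^n$. Under the perturbed second prior, therefore,
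\begin{equation}\label{eq:both}
\Prob\{\mu\in\cset,\ \bar r(\cset)^2\le R\}\ge(1-\alpha-\gamma)/2-o(1).
\end{equation}
Condition on the set $J$ of coordinates not drawn from the component $\N(0,v)$, and on their values. With probability $1-o(1)$, $|J|\le s$. Then $\mu$ is Gaussian with covariance $\Sigma=vX_{J^c}X_{J^c}^\tp+\tau^2\mathbf I$. Its eigenvalues lie in $[\tau^2,1]$, and by interlacing $n-s$ of them are at least $\sigma_*^2=pv/(\kappa n)+\tau^2$. As $\tau^{s/n}\to1$, we have $\det\Sigma\ge(c\sigma_*^2)^n$.

Given $y$ as well, the covariance is $\Sigma(\mathbf I+\Sigma)^{-1}$, so the density of $\mu$ is at most $(c\sigma_*^2)^{-n/2}$. A set with $\bar r^2\le R$ has volume at most $(2\pi eR)^{n/2}$. The left side of \eqref{eq:both} is thus at most $(CR/\sigma_*^2)^{n/2}+o(1)$, which forces $R\ge c\sigma_*^2$.

The same argument with $H_0=H_1=\delta_0$ and $v=0$ gives the first assertion.
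\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
{\em Upper bound.} Round $s$ up to a power of two, which changes $s\psi$ by a bounded factor. We show that $q_s$ is a filter and that, on the event of Lemma~\ref{lem:upper},
\begin{equation}\label{eq:need}
\sup_\R g\le C\psi,\qquad\sup_{\mathcal S}\E_\nu W_{q_s}\le Cs^2e^{-3L/2}+\ell^C\bar s .
\end{equation}
Lemma~\ref{lem:upper} then finishes the proof, since $(1+L)e^{-3L/4}\le C\psi$ and $\ell^C\omega\bar s^{3/2}=o(\bar s/\ell)$. The first requirement in the definition of a filter is clear from \eqref{eq:filters}.

If $s\ge\sqrt p$, then
\[
g(z)=\tau^{-2}\sin^2(\tau z)\sum_{j=0}^{M-1}\{1-\sinc^2(\tau z)\}^j .
\]
This is the Fourier transform of a measure on $[-2M\tau,2M\tau]$ of total variation at most $2^M\tau^{-2}\le C\psi$. So $q_s$ is a filter, $g\le C\psi$, and $|b'(t)-2t|\le Ce^{2M^2\tau^2}\le Ce^{L/4}$. Since $\|u\|^2\le\kappa p\|\nu\|^2/n\le p$, we get $\E_\nu W_{q_s}\le Cpe^{L/2}=Cs^2e^{-3L/2}$.

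If $s<\sqrt p$, Markov's inequality for a gamma variable gives $g\le90k\le C\psi$ on $\R$. We have $|q_s'(z)|=q_s'(|z|)e^{(\im z)^2/45}$, and $(1+x)^4q_s'(x)\preceq1$ for $x\ge0$. For $\re z\ge0$, integrating $q_s'$ from $z$ horizontally to $+\infty$ gives $|g(z)|\preceq e^{(\im z)^2/45}$. So $q_s$ is a filter and $|b'(t)-2t|\preceq1$. By \eqref{eq:heavy}, the indices with $j\in A$ or $|u_j|>1$ contribute at most $\ell^C\bar s$ to $\E_\nu W_{q_s}$. Next,
\[
|q_s(z)|\le e^{|z|^2/90}(|z|^2/90)^k/k!\le8^{-k}e^{|z|^2/10}.
\]
Cauchy's estimate gives $|f'(z)|\le C8^{-k}e^{|z|^2/8}$, and hence $|b'(t)|\le C8^{-k}e^{t^2/8}$. The remaining indices contribute at most $Cp\,64^{-k}\le Cs^2e^{-2L}$. This proves \eqref{eq:need}.

{\em Lower bound.} By the first part of Lemma~\ref{lem:lower} we may assume $s\ge n^{1/3}$. For $N\ge M$ and $B>0$, put $v=sB^2/(4pN^2)$. By (T3), every polynomial $Q$ of degree at most $N$ satisfies
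\[
p|\E Q(\sqrt vZ)-Q(0)|\le p\sum_{j\ge1}\frac{v^j|Q^{(2j)}(0)|}{2^jj!}\le p(e^{s/(8p)}-1)\sup_{[-B,B]}|Q|\le\frac s4\sup_{[-B,B]}|Q| .
\]
By the Hahn--Banach and Riesz theorems there is $D$ on $[-B,B]$, of total variation at most $s/4$, for which $\Delta$ annihilates these polynomials. Expanding in Hermite polynomials and using $\E Z^j\le\sqrt{j!}$,
\[
\int\frac{(\Delta*\phi)^2}{p\phi}=\frac1p\sum_{j>N}\frac{(\int x^jd\Delta)^2}{j!}\le\frac{2s^2}p\sum_{j>N}\frac{B^{2j}}{j!}+2p\sum_{j>N}v^j .
\]
In both choices below, $B\preceq1$ and $v\preceq s/p$, so the last term is $o(1)$. Fix an integer $N_0$ with $2e^{-N_0}<\eta_0/2$.

If $s\le\sqrt p$ and $L\ge N_0$, take $N=M$ and $B^2=L$. The first term is then at most $2e^{-L}$. Otherwise take $N=M+\lceil2L\rceil+N_0$ and $B^2=N/e^2$. The first term is then at most $2e^{2L-N}$. In both cases \eqref{eq:chi} holds with $\Pi=\delta_0$, and $pv\ge cs\psi$. Lemma~\ref{lem:lower} completes the proof.
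\end{proof}

We next record some properties of $\rho$. It is nondecreasing in $s$ and nonincreasing in $a$, and subtracting $\log2$ from $V$ shows that doubling $s$ at most doubles it. For $k\ge1$, replacing $V$ by $k^{-2}V(kz)-(1-k^{-2})\log p$ gives
\begin{equation}\label{eq:scale}
\rho(p,s,a/k)\le p^{1-k^{-2}}\rho(p,s,a)^{k^{-2}}.
\end{equation}
Since $2\Phi(z)\ge(\im z)^2-\log p$, for every $\epsilon>0$ we have
\begin{equation}\label{eq:damp}
(1-4\epsilon)\Phi(z)+2\epsilon(\im z)^2\le\Phi(z)+2\epsilon\log p .
\end{equation}

Call $(k,N)$ a {\em source} if $(k,N)=(0,p)$, or if $k\in K$ and $N=s$. Then $2\Phi(z)$ is the minimum of $|z-k|^2-\log N$ over sources. Let
\[
m(t)=\max_{(k,N)}Ne^{-(t-k)^2/2}=pe^{-t^2/2}\vee se^{-d(t)^2/2}.
\]
For real $t$, the harmonic function $V_t(z)=-\frac12\re\{(z-t)^2\}-\log\{m(t)\vee1\}$ belongs to $\mathcal V$. The constraint on $K$ is immediate. The bound $V_t\le\Phi$ follows from $\log\{m(t)\vee1\}\ge\frac12\log N-\frac14(t-k)^2$ and $(t-k)^2\le2(\re z-t)^2+2(\re z-k)^2$. Therefore
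\begin{equation}\label{eq:valley}
\rho\le1\vee\inf_tm(t)\le s .
\end{equation}
If $a\ge3\sqrt{\log p}$, then $m(a/2)<1$, so $\rho\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Every $V\in\mathcal V$ is at most $a^2/2$ on $\R$, so $|\log\rho|\le C\ell$. There are $V\in\mathcal V$ and $x_0\in[0,3\sqrt{\log p}\,]$ with $V(x_0)\ge-\log\rho-1$. Indeed, if $\rho<s$, near-maximizers in \eqref{eq:rho} lie outside $K$, and $\mathcal V$ is invariant under reflection. If $\rho=s$, take $V_t$ with $t=x_0=3\sqrt{\log p}$.

Since $V\le C\ell$ for $|\im z|\le1$, (T2) gives $V\le-\log\rho+C$ within distance $2\ell^{-2}$ of $\R$. It also gives $V\le-\log s+C$ within that distance of $K$. Let
\[
\varphi(z)=(1-4/\ell)V(z)-\re(z^2)/\ell .
\]
Then $\varphi(x_0)\ge-\log\rho-C$. By \eqref{eq:damp}, $\varphi+|z|^2/\ell-C$ is at most $\Phi$ on $\CC$. In the two neighborhoods above it is at most $-\log\rho$ and $-\log s$, respectively.

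Take $h_0$ from (T1), and put
\[
h_1(z)=h_0(z)\overline{h_0(\bar z)},\qquad h(z)=z^{2M-1}\{h_1(z)+h_1(-z)\}.
\]
Apply the submean inequality to $|h_0|^2$ on the disc of radius $\ell^{-2}/(1+|z|)$ about $z$, on which $\Phi$ varies by $O(1)$. Polynomial factors are absorbed using $(1+|z|)^C\preceq e^{|z|^2/(2\ell)}$. We obtain
\begin{equation}\label{eq:h}
\{|h_1(z)|+|h(z)|\}\,e^{|z|^2/(2\ell)}\preceq
\begin{cases}\rho e^{\Phi(z)},&z\in\CC,\\1,&|\im z|\le\ell^{-2},\\\rho/s,&z\in K.\end{cases}
\end{equation}
On $\R$ we have $h_1\ge0$, $h_1(x_0)=1$ and $|h_1'|\preceq1$. Hence $I=\int_0^\infty h\ge\ell^{-C}$. Define $q(z)=I^{-1}\int_0^zh$. It is even, increases from $0$ to $1$ on $[0,\infty)$, and vanishes to order at least $2M$ at zero. Integrating \eqref{eq:h} along $[0,z]$ gives
\[
|f(z)|\preceq\rho\,p^{-1/2}|z|^3e^{(1-1/\ell)|z|^2/2}.
\]
For $\re z\ge0$ we have $1-q(z)=I^{-1}\int_0^\infty h(z+x)\,dx$, and $d$ does not increase along this ray. So $|g(z)|e^{|z|^2/(4\ell)}$ is bounded, up to $\ell^C$, by $\rho s^{-1/2}e^{d(z)^2/2}$, by $1$ and by $\rho/s$ on the three sets in \eqref{eq:h}. Thus $q$ is a filter with $g\preceq\rho/s$ on $K$.

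By Cauchy's theorem, for every real $x$,
\[
b'(t)=\frac1{i\sqrt{2\pi}}\int_{\re z=x}f(z)(t-z)e^{(z-t)^2/2}\,dz .
\]
Taking $x=t/2$ gives the first bound on $b'$. The same formula with $g$ in place of $f$ represents $2t-b'(t)$. Taking $x$ midway between $t$ and a nearest point of $K$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strength}]
{\em Upper bound.} Round $s$ up to a power of two and work on the event of Lemma~\ref{lem:upper}. That lemma gives $n\bar r(\cset)^2\preceq\bar s$, so we may assume $s>\sqrt n$. Put $m_0=1\vee\omega^2s^2$. Then $m_0\le s$ and $m_0\le\sqrt n+\omega s^{3/2}$.

We first choose a grid point. As a function of $a$, $\inf_tm(t)$ is continuous and nonincreasing, and equals $s$ at $a=0$. Let $a_1$ be the largest value in $[0,a]$ at which it is at least $m_0$. Then $a_1\le3\sqrt{\log p}$, and \eqref{eq:valley} gives $\rho(p,s,a_1)\le\rho(p,s,a)+m_0$.

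If $a_1\le2/\ell$, then $\rho(p,s,a_1)\ge s/2$ by Theorem~\ref{thm:rho}(b), whose proof is independent of this one, and we are done. Otherwise let $a'$ be the largest grid point not exceeding $a_1/\lambda$. By \eqref{eq:scale} with $k=\lambda^2$,
\[
\rho':=\rho(p,s,a')\le C\{\rho(p,s,a)+m_0\}.
\]
Use $q=q_{s,a'}$, and let $d$ and $m\ge m_0$ refer to $a'$. Then $\sum_jg(\beta_j/\lambda)\preceq\rho'$. By Lemma~\ref{lem:upper} it remains to show that
\begin{equation}\label{eq:W}
\sup_{\mathcal S}\E_\nu W_q\preceq\rho'^2+s .
\end{equation}

Lemma~\ref{lem:filter} gives $b'(t)^2\preceq\rho'^2e^{t^2/2}/p$ and $b'(t)^2\preceq t^2+\rho'^2/m(t)$. If $|u-k|\le1/\ell$ and $|t-u|\le3\sqrt{\log p}$, then $\phi(t-u)\le C\phi(t-k)$. Splitting the expectation at $|Z|=3\sqrt{\log p}$ therefore yields
\[
\E b'(u+Z)^2\preceq\begin{cases}(1+\rho'^2)/p,&|u|\le1/\ell,\\1+u^2+\rho'^2/s,&d(u)\le1/\ell,\\1+u^2+\rho'^2/m_0,&u\in\R.\end{cases}
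\]
At the truth, $u=G\theta$. By Condition D and \eqref{eq:pilot}, any $s$ coordinates of $u-\theta$ have squared norm at most $\ell^C\omega^2s^2=o(s/\ell^2)$. So at most $\ell^Cm_0$ indices have $|u_j-\theta_j|>1/\ell$, and we use the third bound for those outside $A$. Every other $j\notin A$ falls under the first bound if $\beta_j=0$, and under the second otherwise. For $j\in A$, $b_j'(t)=2t$. Summing gives $\E_{\nu_0}W_q\preceq\rho'^2+s$.

Now let $\nu\in\mathcal S$. Put $\xi_j=t_j-u_j$ and $Y_j=b_j'(t_j)^21\{|\xi_j|\le\ell\}$. Then $0\le Y_j\preceq\rho'^2+s$, and $W_q-\sum_jY_j$ has second moment at most one. On $[-\ell,\ell]^2$, the joint density of $(\xi_i,\xi_j)$, $i\ne j$, is at most $1+C\omega\ell^2$ times the product of its marginals. Hence
\[
\Var_\nu W_q\preceq1+(\rho'^2+s)\E_\nu W_q+\omega(\E_\nu W_q)^2 .
\]
Insert this into \eqref{eq:compare} with $T=W_q$. Since $\ell^C\sqrt\omega\to0$, \eqref{eq:W} follows.

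{\em Lower bound.} We may assume $\rho>\sqrt n$. Then $s>\sqrt n$ and $a\le3\sqrt{\log p}$. Let $\Pi$ have density proportional to $e^{-x^2/\ell}$ on $K$, and put $m_*=p\phi+s\Pi*\phi$. Integrating over an interval of length $1/(1+a)$ in $K$, next to the point nearest $t$, shows that $m(t)e^{-2t^2/\ell}\preceq m_*(t)$.

In the rest of this proof, $b$ is any continuous compactly supported real function, $Q$ is a real polynomial of degree at most $M$, and $g=b*\phi+Q$. Put
\[
\|(b,Q)\|=\Bigl(\int b^2m_*\Bigr)^{1/2}+s\sup_{x\in K}|g(x)|e^{-x^2/\ell}.
\]
We claim that $\|(b,Q)\|\le1$ implies
\begin{equation}\label{eq:claim}
|g''(x)|\preceq\rho^{-1}e^{Cx^2/\ell}\qquad(x\in\R).
\end{equation}
For a source $(k,N)$ and $x=\re z$, the Cauchy--Schwarz inequality gives
\[
|b*\phi(z)|^2\preceq\frac{e^{(\im z)^2}}N\int e^{-(t-x)^2+(t-k)^2/2+2t^2/\ell}\,dt\le\frac CNe^{|z-k|^2+C(2x-k)^2/\ell}.
\]
Taking $k=0$, or $k\in K$ nearest to $x$, we get $|b*\phi(z)|\preceq e^{\Phi(z)+C|z|^2/\ell}$. In particular $|Q|\preceq1$ on $[a,a+1]$, so $|Q(z)|\preceq(1+|z|)^M$.

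For $x\in K$ it follows that $|g|\preceq e^{Cx^2/\ell}$ on the unit disc about $x$. On the radius pointing away from zero, the bound is smaller by the factor $1/s$. Apply (T2) to $\log|g|$, and then Cauchy's estimate on the disc of radius $\ell^{-2}$. This gives
\begin{equation}\label{eq:onK}
|g^{(j)}(x)|\preceq s^{-1}e^{Cx^2/\ell}\qquad(x\in K,\ j\le M+1).
\end{equation}
The derivative $h=g^{(M+1)}$ does not involve $Q$. Cauchy's estimate on discs of radius $1/(1+a+|z|)$ gives $|h(z)|\preceq e^{\Phi(z)+C|z|^2/\ell}$. If $h\not\equiv0$, then by \eqref{eq:damp} and \eqref{eq:onK}, for suitable constants and $\epsilon=C/\ell$,
\[
(1-4\epsilon)\log|h(z)|-\epsilon\re(z^2)-C'\log\ell\ \in\ \mathcal V .
\]
By the definition of $\rho$, $|h(x)|\preceq\rho^{-1}e^{Cx^2/\ell}$ on $\R$. Taylor's formula at $a$, with \eqref{eq:onK} and $\rho\le s$, now proves \eqref{eq:claim}.

Take $v=\rho/(p\ell^C)$ with $C$ large. By \eqref{eq:claim}, $p|\E g(\sqrt vZ)-g(0)|\le\|(b,Q)\|/\ell$. Extend this linear functional to $L^2(m_*)\oplus C_0(K)$ by the Hahn--Banach theorem. We obtain a function $w$ with $\int w^2m_*\le\ell^{-2}$ and a signed measure $D$ on $K$ with $\int e^{x^2/\ell}d|D|\le s/\ell$, such that
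\[
p\{\E g(\sqrt vZ)-g(0)\}=\int bw\,m_*+\int g\,dD .
\]
Taking $b=0$ shows that $\Delta$ annihilates polynomials of degree at most $M$. Taking $Q=0$ shows that $\Delta*\phi=wm_*$, so \eqref{eq:chi} holds. Lemma~\ref{lem:lower} gives $\rho\preceq nR^*(s,a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
In this proof, $z=x+iy$.

(a) The bound is \eqref{eq:valley}. If $a^2\le\log(p/s^2)$, then $\Phi\le-\log s$ on $[-a,a]$, which gives equality.

(b) Let $H(z)=\re\sqrt{a^2-z^2}\ge0$. It is continuous, harmonic off $K$ and zero on $K$, hence subharmonic. It satisfies $(H^2-y^2)(H^2+x^2)=a^2H^2$ and $H^2\ge a^2-x^2+y^2$. Therefore $d(z)^2\le H^2\le a^2+y^2$.

With $\tau^2=2\Lambda-a^2$ we have $\tau H-\log s\le(\tau^2+H^2)/2-\log s\le(y^2-\log p)/2\le\Phi$. So $\tau H-\log s\in\mathcal V$, and its value at zero gives the upper bound. The last assertion of (b) follows by monotonicity in $a$, or from (a) if $\Lambda\le0$.

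For the lower bound let $\tau^2=\log s$ and $V\in\mathcal V$. Then $V+\log s\le(H^2+\tau^2)/2$. On the open set $\{0<H<\tau\}$, which lies in a strip, $V+\log s-\tau H$ is subharmonic, bounded above, and nonpositive on the boundary. So it is nonpositive throughout. Since $H\le a\le\tau$ on $\R$, we get $V\le a\tau-\log s$ there.

(c) By monotonicity we may take $a^2=(2/\pi\mp\eta)\Lambda$. Write $\Lambda/a^2=(1\pm\eta')\pi/2$. In terms of $U(z)=a^{-2}\{V(az)+\frac12\log p\}$, the constraints are
\begin{equation}\label{eq:U}
U\le\frac{|z|^2}2,\qquad U\le-\frac\Lambda{a^2}\ \text{ on }K_1,\qquad U\le\frac{\operatorname{dist}(z,K_1)^2}2+\frac{\log(p/s)}{2a^2}.
\end{equation}
On the strip $0\le\re w\le\pi/2$ define
\[
\zeta(w)=\frac{\sin w}{\cos(\pi/4-w/2)},\qquad\Psi(w)=\sin w\,\tan(\pi/4-w/2)-w .
\]
With $t=\sin w$, these are $\zeta=\sqrt2\,t/\sqrt{1+t}$ and $\Psi=t\sqrt{(1-t)/(1+t)}-\arcsin t$. Differentiation gives $S:=\Psi'/\zeta'=-\sqrt2\,t/\sqrt{1-t}$. On the edge $\re w=0$, where $t$ is imaginary, $\re\Psi=|\zeta|^2/2$ and $S=\bar\zeta$. On the edge $\re w=\pi/2$, we have $\zeta\in[1,\infty)$ and $\re\Psi=-\pi/2$. Both $|\zeta|^2$ and $|\Psi|$ are $O(e^{|\im w|})$, a growth permitted by the Phragm\'en--Lindel\"of principle in a strip of width $\pi/2$.

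{\em First implication.} Let $U$ satisfy \eqref{eq:U} with $\Lambda/a^2=(1+\eta')\pi/2$. The principle gives
\[
U(\zeta(w))\le\re\Psi(w)-\eta'\re w\qquad(0\le\re w\le\pi/2).
\]
Near zero, $\zeta$ is holomorphic, $\zeta=O(|w|)$ and $\Psi=O(|w|^2)$. Together with $U\le|z|^2/2$, this shows that $U(\zeta(w))\le C|w|^2-\eta'(\re w)_+$ for $|w|\le1$. The Poisson integral over $|w|=r$ gives $U(\zeta(w))\le Cr^2-\eta'r/(3\pi)$ for $|w|\le r/2$. This is negative for a small $r$ depending only on $\eta$.

On $[r/2,\pi/2]$ we have $\Psi\le0$, so $U(\zeta(w))\le-\eta'r/2$. Now $\zeta$ maps $[0,\pi/2]$ onto $[0,1]$, and the same argument applies to $U(-z)$. Hence $\sup_\R U\le-c'_\eta$ for some $c'_\eta>0$, that is, $\rho\ge\sqrt p\,e^{c'_\eta a^2}$.

{\em Second implication.} Write $\zeta=\sqrt2(k-1/k)$ with $k=\sqrt{1+t}$, where $\re k>0$ and $|k|>1$ in the open strip. This shows that $\zeta$ is injective there and has positive real part. Its image $\Omega$ is bounded by the curve $\Gamma=\zeta(i\R)$ and the slit $[1,\infty)$.

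Define $U_0=\re\Psi\circ\zeta^{-1}$ on $\Omega$ and $U_0=-\pi/2$ on the slit. Extend it evenly, and put $U_0=|z|^2/2$ elsewhere. On $\Omega$ we have $\partial_xU_0-i\partial_yU_0=S$, so values and gradients match across $\pm\Gamma$. Thus $U_0$ is $C^1$ off $K_1$, with Laplacian $0$ or $2$ on the pieces. By the Phragm\'en--Lindel\"of principle $U_0\ge-\pi/2$, so the submean inequality also holds on $K_1$. Hence $U_0$ is subharmonic. On $\Omega$,
\[
\partial_x(|z|^2/2-U_0)=\re(\zeta-S)=2\sqrt2\,\re\{\tan w\cos(w/2)\}>0,
\]
because the two factors have positive real parts and imaginary parts of opposite signs. Moving left from a point of $\Omega$ we reach $\Gamma$. Therefore $U_0\le|z|^2/2$.

To meet the third constraint, let $U_1=y^2/2-\min(x^2/4,\pi/2)$, whose distributional Laplacian is at least $1/2$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1-\eta'$ and $\chi=1-\eta'$ on $|z|\le3$. Taking $\chi$ to vary slowly in $\log|z|$ makes $|z||\nabla\chi|+|z|^2|\nabla^2\chi|$ as small as we wish. For $|z|\ge3$ we have $|U_0-U_1|\le C|z|^2$ and $|\nabla(U_0-U_1)|\le C|z|$ almost everywhere. So $\chi$ can be chosen such that
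\[
U=\chi U_0+(1-\chi)U_1
\]
has Laplacian at least $\eta'/4$. It satisfies $U(0)=0$ and $U\le|z|^2/2$. Moreover $U\le-(1-\eta')\pi/2$ on $K_1$, and $U\le y^2/2+C_\eta$. Since $\log(p/s)=\frac12\log p-\Lambda$, all of \eqref{eq:U} holds when $\Lambda\le c_\eta\log p$. Then $U(0)=0$ gives $\rho\le\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
We may take $X=\mathbf I_n$. Let $\epsilon=s/(2n)$ and $\epsilon'=\epsilon e^{-a^2/2}$. Let the $\beta_j$ be independent, equal to each of $\pm a$ with probability $\epsilon/2$, and zero otherwise. Put $y=\beta+\varepsilon$ and $\mu=\beta+\zeta/n$, with an independent $\zeta\sim\N_n(0,\mathbf I_n)$. Replacing $y$ by $\mu+\varepsilon$ changes the law of $(\mu,y)$ by $o(1)$ in total variation. Honesty and \eqref{eq:size} therefore give
\[
\Prob\{\mu\in\cset,\ \bar r(\cset)^2\le R\}\ge1-\alpha-\gamma-o(1).
\]
Let $J=\{j:y_j^2\le2\log(1/\epsilon)\}$, so that $\E|J^c|\le s$. We can thus fix $y$ and the randomization so that $|J^c|\le n/\ell$, $\bar r(\cset)^2\le R$, and $\cset$ has posterior probability at least $c$.

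The posterior of $\mu$ is a product $\bigotimes_jP_j$, and each $P_j$ has density at most $n$. Let $Q$ be the posterior conditioned on $\cset$, and define
\[
I_j=\E_Q\,\mathrm{KL}\{Q(\mu_j\in\cdot\mid\mu_{<j})\,\|\,P_j\},\qquad v_j=\E_Q\Var_Q(\mu_j\mid\mu_{<j}).
\]
By the chain rule, $\sum_jI_j\le C$. The conditional differential entropy of $\mu_j$ is at least $-I_j-\log n$, so $v_j\ge cn^{-2}$ for every $j$.

For $j\in J$, the posterior odds of $\beta_j\ne0$ equal $\epsilon'\cosh(ay_j)/(1-\epsilon)$ and lie in $[\epsilon',2]$. So $P_j$ gives mass at least $\epsilon'/4$ to each of $\{|x|\le a/3\}$ and $\{|x|\ge2a/3\}$. Kullback--Leibler divergence dominates squared Hellinger distance. Hence any law within divergence $\epsilon'/16$ of $P_j$ gives mass at least $\epsilon'/16$ to both sets, and has variance at least $c\epsilon'a^2$. By Markov's inequality, $v_j\ge c\epsilon'a^2$ whenever $j\in J$ and $I_j\le\epsilon'/32$. This excludes at most $n/\ell+C/\epsilon'\le Cn/\ell$ indices.

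Let $\Sigma$ be the covariance of $Q$. Its determinant is the product of the successive linear prediction variances, so $\det\Sigma\ge\prod_jv_j\ge(c\epsilon'a^2)^n$. Write $\cset=\{\mu:(\mu-\mu_0)^\tp B(\mu-\mu_0)\le1\}$. As $Q$ is supported on $\cset$,
\[
1\ge\operatorname{tr}(B\Sigma)\ge n(\det B\det\Sigma)^{1/n}.
\]
Therefore $R\ge\bar r(\cset)^2=(\det B)^{-1/n}/n\ge c\epsilon'a^2$.
\end{proof}

\end{document}
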